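\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sw}{\mathrm{Sw}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{probdefinition}{Problem Definition}

\title{Near-Optimal Control of Random Online Polls\\ on Arbitrary Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A poll that spreads through a social network is answered only by the people it reaches, so paying one voter to abstain can silence many. De, Dey and Sanyal showed that exploiting this is NP-hard in the worst case. We determine how far it can be exploited when the votes are independent and uniform (impartial culture). Our answer holds, up to logarithmic factors in the budget and in the gain, for every undirected network and all bribery prices.

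We define a combinatorial quantity $\Gamma(B)$ that does not depend on the votes. For two candidates and $n$ voters, we prove that the best expected gain in lead with budget $B>0$ lies between $\Gamma(B)/4$ and $O(\log^2 n)\cdot\Gamma(21B\log n)$. The lower bound is attained by a simple attack that fixes a list of districts in advance and learns only which way each district leans. For any fixed number of candidates, it follows that control of a plurality poll becomes possible, up to these factors, when $\Gamma$ reaches $\sqrt n$. On networks of bounded degree with positive prices, the best expected gain per unit of budget is within a factor $O(\log n)$ of an isoperimetric constant, and this factor is tight. Finally, under the Exponential Time Hypothesis, near-optimal districts cannot be found in polynomial time on general networks. Thus the hardness of approximately controlling a random poll lies in a one-time analysis of the network.
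\end{abstract}

\section{Introduction}

Many online polls have no fixed electorate. One person posts the poll, her friends see it, and everyone who answers exposes it to further people. De, Dey and Sanyal~\cite{DDS} modelled the attack that this invites. A controller pays some voters to abstain, and only the voters still connected to the initiator are counted. They proved that deciding whether the controller can succeed is NP-hard even with two candidates and an unlimited budget, and they gave algorithms for networks of bounded treewidth. They also asked whether approximation can take us beyond such networks.

Their motivation was to measure the robustness of the winner of a poll. Worst-case hardness leaves that question open, because it concerns carefully arranged votes. For ordinary elections, the standard next step is to study random votes, and there the picture is well understood: a close election with $n$ voters is typically decided by about $\sqrt n$ of them.

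On a network, no single exponent can be the answer. If everyone knows everyone, the controller needs about $\sqrt n$ abstentions. If the network is a path, one abstention lets her stop the poll at a moment of her choice. If each ordinary voter follows two hubs, then what a bribe achieves depends on which other hubs are bribed. In general she chooses among exponentially many connected electorates that overlap in complicated ways.

This work shows that, for independent uniform votes, one simple kind of attack is nearly as strong as all of these choices together, whatever the undirected network and the prices. The controller prepares a list of optional extensions of a core electorate. Each extension has a \emph{district}, made of the voters that nothing else on the list reaches. She lets an extension take part exactly when its district favours her candidate. A district with $p$ voters is then worth about $\sqrt p$ votes. We prove that the best affordable sum of these square roots determines her power, up to logarithmic factors in both the budget and the gain.

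\section{Related Work}

Bartholdi, Tovey and Trick~\cite{BTT} introduced election control. Later work studied the deletion of voter groups~\cite{YVAH} and control through social influence~\cite{BE,WV}. Our model is that of De, Dey and Sanyal~\cite{DDS}. We know of no earlier analysis of it under random votes.

Without a network, Friedgut et al.~\cite{FKKN} showed that worst-case hardness need not prevent manipulation of random elections. The $\sqrt n$ threshold for coalitions was established by Procaccia and Rosenschein~\cite{PR} and Xia and Conitzer~\cite{XC}. Mossel, Procaccia and R\'acz~\cite{MPR} described the transition, and Xia~\cite{Xia} treated other operations on votes. Our Theorem~\ref{thm:threshold} is a counterpart of this threshold for plurality polls on networks.

The closest general tools are bounds on VC dimension. The sets cut off by $k$ deleted vertices have VC dimension bounded in terms of $k$~\cite{Kle,FM,ALLS}, and the VC dimension of connected sets is governed by the maximum number of leaves of a spanning tree~\cite{KKRUW}. Such bounds count independent choices but not the number of voters behind each choice, so they can overestimate the controller's gain by a polynomial factor. Our proof accounts for both. It uses Dudley's chaining method~\cite{Dud} and a vertex version of the entropy argument behind expander decompositions~\cite{KVV}.

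Comparing the square root of a set's size with its boundary is the heuristic of Imry and Ma~\cite{IM} for magnets in a random field. On lattices it was made rigorous by coarse graining~\cite{FFS}. On the square grid it is off by a factor of order $\log^{3/4}n$~\cite{LS,DW}. Theorem~\ref{thm:degree} bounds this error on all networks of bounded degree. R\"acke's tree-based oblivious routing~\cite{Rac} would give that theorem with $\log^{3/2}n$ in place of $\log n$. We obtain the tight factor by adapting the heat kernel method of Nash~\cite{Nash} and Li and Yau~\cite{LY}. The matching example is a bounded-degree form of the diamond lattice~\cite{BO}.

\section{Preliminaries and problem definitions}

Logarithms are to base $2$ unless written $\ln$. The network $G=(V,E)$ is a connected undirected graph on $n\ge2$ voters, with an initiator $x\in V$ and prices $\pi:V\to\mathbb{R}_{\ge0}$. We write $N(S)$ for the set of voters outside $S$ with a neighbour in $S$, and $N[S]=S\cup N(S)$. For a function $f$ on $V$, we put $f(S)=\sum_{v\in S}f(v)$.

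If a set $W\subseteq V\setminus\{x\}$ abstains, the poll reaches the component $H_W$ of $x$ in $G-W$. An \emph{electorate} is a connected set of voters containing $x$. We have $N(H_W)\subseteq W$, and $H_{N(S)}=S$ for every electorate $S$. Hence the electorates available with budget $B$ form the family
\[
\cS(B)=\{S: S\text{ is an electorate and }\pi(N(S))\le B\}.
\]
This family contains $V$. A union of electorates $S_i$ is an electorate, and its neighbourhood lies in $\bigcup_iN(S_i)$.

\begin{probdefinition}[\textsc{Control of a Random Poll}]
Each voter independently votes for one of $m\ge2$ candidates, chosen uniformly. The controller sees all the votes and selects $S\in\cS(B)$. The plurality rule is applied to $S$. For her candidate $c$ and a rival $d$, let $\xi_v$ be $1$ if $v$ votes for $c$, $-1$ if $v$ votes for $d$, and $0$ otherwise. The \emph{swing} is her best expected gain in lead,
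\[
\Sw(B)=\Ex\max_{S\in\cS(B)}\bigl(\xi(S)-\xi(V)\bigr).
\]
\end{probdefinition}

We use two standard estimates. Let the $\xi_v$ be independent, with mean zero and values in $[-1,1]$. If $Y_1,\dots,Y_q$ each have the form $\sum_va_v\xi_v$ with $\sum_va_v^2\le s$, then Hoeffding's lemma gives
\begin{equation}\label{eq:max}
\Ex\max_iY_i\le\sqrt{2s\ln q}.
\end{equation}
If moreover each $\xi_v$ has variance $\sigma^2$, then $\Ex\,\xi(P)^4\le4|P|^2\sigma^2$ for every set $P$. H\"older's inequality then gives
\begin{equation}\label{eq:khin}
\Ex\max\{\xi(P),0\}=\tfrac12\Ex|\xi(P)|\ge\tfrac14\sigma^2\sqrt{|P|}.
\end{equation}

\subsection{Plans and districts}

\begin{definition}[Plan]
A \emph{plan} is a list $(S_0,S_1,\dots,S_r)$ of electorates. Its \emph{cost} is $\pi\bigl(\bigcup_{i=0}^rN(S_i)\bigr)$. For $1\le i\le r$, its $i$-th \emph{district} is
\[
P_i=S_i\setminus\bigcup_{0\le j\le r,\ j\ne i}S_j .
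\]
Its \emph{value} is $\sum_{i=1}^r\sqrt{|P_i|}$. We let $\Gamma(B)$ be the largest value of a plan of cost at most $B$.
\end{definition}

The \emph{district attack} of a plan selects the union of $S_0$ and all $S_i$ for which $c$ receives more than $|P_i|/m$ votes in $P_i$. It never spends more than the cost of the plan. The districts are disjoint, so $\Gamma(B)\le n$. Entries with empty districts can be dropped, so we may assume $r\le n$. Given the plan, the attack needs one bit about each district and $O(n^2)$ time.

Here are three examples with unit prices. On a complete graph, $\Gamma(k)=k$ for integers $k<n$. On a path starting at $x$, the electorates are nested, so $\Gamma(k)=\sqrt{n-1}$ for all $k\ge1$. If $x$ is adjacent to $k\ge2$ hubs and every pair of hubs has a common follower of degree two, then $\Gamma(k)=\Omega(k^{3/2})$; see Section~\ref{sec:hard}.

\section{Our Contribution}

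Our main result determines the swing with no assumption on the degrees, the treewidth or the prices.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For $m=2$, every undirected network, all prices and every $B>0$,
\[
\tfrac14\,\Gamma(B)\ \le\ \Sw(B)\ \le\ C\log^2n\cdot\Gamma(21B\log n).
\]
The lower bound is achieved by a district attack. The upper bound holds for all independent $\xi_v\in[-1,1]$ of mean zero, and hence for every $m$.
\end{theorem}

Consider a two-candidate poll and a controller who sees every vote and has unlimited computing power. By Theorem~\ref{thm:main}, a district attack with $21\log n$ times her budget achieves an $\Omega(1/\log^2n)$ fraction of her expected gain. For comparison, with unit prices and $B\ge1$, a union bound over deletion sets gives only $\Sw(B)=O(\Gamma(B)\sqrt{B\log n})$. The theorem removes the factor $\sqrt B$.

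Our second result locates the budget at which the winner can be changed.

\begin{theorem}\label{thm:threshold}
Fix $m\ge2$. For every undirected network, all prices and every $B>0$, the following hold.
\begin{enumerate}
\item[(a)] If $\Gamma(B)\ge K\sqrt n$ with $K>0$, then a district attack of cost at most $B$ makes $c$ the unique winner with probability at least $1-64m^3/K^2$.
\item[(b)] If $\Gamma(21B\log n)\le\delta^2\sqrt n/\log^2n$ with $\delta>0$, then with probability $1-O_m(\delta+n^{-1/2})$ one and the same candidate is the unique winner in every electorate of $\cS(B)$.
\end{enumerate}
\end{theorem}

Part (a) gives constructive control, and so also destructive control against any other candidate. Part (b) rules out both ways of changing the winner.

When the degrees are bounded, the gain per unit of budget has a geometric description. For positive prices, define
\[
\rho=\max_{\emptyset\ne W\subseteq V\setminus\{x\}}\frac{\sqrt{|V\setminus H_W|}}{\pi(W)}.
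\]

\begin{theorem}\label{thm:degree}
Suppose that the prices are positive and that every voter other than $x$ has degree at most $\Delta$. For $m=2$,
\[
\frac{\rho}{4}\ \le\ \sup_{B>0}\frac{\Sw(B)}{B}\ \le\ O(\Delta\,\rho\log n).
\]
The upper bound holds for every $m$.
\end{theorem}

Take unit prices and bounded degree, and suppose that $k$ abstentions never silence more than $O(k^2)$ voters. Then, for fixed $m$, the winner survives any $o(\sqrt n/\log n)$ abstentions with probability $1-o(1)$. So two-dimensional isoperimetry, which is far weaker than expansion, already makes a poll almost as robust as an ordinary election. The example with hubs shows that the degree assumption is needed: it has $\rho=O(1)$ and $\Sw(k)=\Omega(k^{3/2})$. The logarithm is needed too.

\begin{theorem}\label{thm:tight}
For every integer $J\ge8$, there is a network with $n=\Theta(4^J)$ voters, maximum degree $3$ and prices in $\{1,n\}$, such that $\rho\le3$ and, for $m=2$, $\Sw(2^J)\ge J2^J/16$.
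\end{theorem}

A plan can be reused for every poll with the same network, initiator and prices. Our last result shows that the work of finding it cannot be made efficient in general.

\begin{theorem}\label{thm:hard}
Assume the Exponential Time Hypothesis, and let $a$ be a constant. No polynomial-time algorithm, given a network with unit prices and a budget $B$, always finds a plan of cost at most $B\log^an$ and value at least $\Gamma(B)/\log^an$.
\end{theorem}

\section{Near-optimality of district attacks}

In this section we prove Theorem~\ref{thm:main}. We fix $B>0$ and write $\Gamma$ for $\Gamma(21B\log n)$.

The idea is to give each affordable electorate a short code, so that electorates with equal codes nearly coincide. We first choose a separator that is cheap inside the difference of any two of the electorates. Such a difference can then be cut into pieces within the enlarged budget. If two electorates with equal codes were far apart, these pieces would form a plan of value greater than $\Gamma$. The \emph{diameter} of a family of sets is the largest value of $|S\triangle S'|$ over its members.

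\begin{lemma}\label{lem:halve}
Let $0<100\Gamma\le s\le2\Gamma^2$, and let $\cF\subseteq\cS(B)$ be a nonempty family of diameter at most $s$. Then $\cF$ can be partitioned into $\exp\bigl(O(\Gamma^2\log^2n/s)\bigr)$ classes, each of diameter at most $s/2$.
\end{lemma}

\begin{proof}
Fix $F_0\in\cF$ and put $\mu=(s/(100\Gamma))^2$. Then
\begin{equation}\label{eq:mu}
1\le\mu\le s/5000\qquad\text{and}\qquad\Gamma\sqrt\mu=s/100.
\end{equation}

\subsection*{The separator}

For $Z\subseteq V\setminus\{x\}$, the \emph{$Z$-blocks} are the components of $G-Z$ and the singletons of $Z$. Let $b_Z(v)$ be the size of the $Z$-block of $v$, and let
\[
\Phi(Z)=\sum_{v\in V}\log\frac{n}{b_Z(v)}.
\]
Among all $Z$ with $N(F_0)\subseteq Z\subseteq V\setminus\{x\}$, fix one that maximizes
\[
\Phi(Z)-\frac{s}{16B}\,\pi(Z).
\]
We call the components of $G-Z$ \emph{cells}. Since $N(F_0)\subseteq Z$, each cell is contained in $F_0$ or disjoint from it.

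\begin{claim}\label{cl:sep}
For all $S,S'\in\cF$,
\begin{enumerate}
\item[(i)] $\pi\bigl(N(S)\cup N(S')\cup(Z\cap(S'\setminus S))\bigr)\le21B\log n$, and
\item[(ii)] $\sum_{A}\min\{|A\cap S|,|A\setminus S|\}\le s/16$, where the sum is over all cells.
\end{enumerate}
\end{claim}

\begin{proof}
(i) Let $X=S'\setminus N[S]$ and $Y=N(S)\cup N(S')$. Then $|X|\le s$ and $N(X)\subseteq Y$. Compare $Z$ with $Z'=(Z\setminus X)\cup Y\cup N(F_0)$.

A component of $G-Z'$ that contains a voter outside $X$ avoids $X$, because $N(X)\subseteq Z'$. It therefore avoids $Z$. So $b_{Z'}(v)\le b_Z(v)$ for every $v\notin X$, which gives $\Phi(Z')\ge\Phi(Z)-s\log n$. Also $\pi(Z')\le\pi(Z)-\pi(Z\cap X)+3B$. The choice of $Z$ now implies
\[
\pi(Z\cap X)\le3B+16B\log n.
\]
The set in (i) lies in $Y\cup(Z\cap X)$, so its price is at most $5B+16B\log n\le21B\log n$.

(ii) Let $Z'=Z\cup N(S)$. The choice of $Z$ gives $\Phi(Z')-\Phi(Z)\le s/16$. Every $Z'$-block lies within a $Z$-block, and is contained in $S$ or disjoint from $S$. A voter in the smaller of $A\cap S$ and $A\setminus S$ thus has a $Z'$-block of size at most $|A|/2$. Her term in $\Phi$ grows by at least $1$, and no term decreases.
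\end{proof}

Call a cell \emph{large} if it has at least $\mu$ voters, and \emph{small} otherwise. Let $L$ consist of $Z$ and the voters of all small cells. Every cell contains fewer than $\mu$ voters of $L$.

\subsection*{Patches and clusters}

Let $S'\in\cF$. A \emph{patch} of $S'$ is a connected set $K\subseteq S'$ with $N(K)\cap S'\subseteq Z$. A connected union of patches is a patch.

For $v\in S'$, let $K_{S'}(v)$ be the set of voters reachable from $v$ by a path in $G[S']$ that has no vertex in $Z$, except possibly $v$. This is a patch containing $v$. If $v\notin Z$, it lies in one cell. If $v\in Z$, it lies in the union of $\{v\}$ and the cells adjacent to $v$.

The next claim turns the absence of valuable plans into a bound on the size of a set.

\begin{claim}\label{cl:patch}
Let $S,S'\in\cF$, $R\subseteq S'\setminus S$ and $t>0$. Suppose that every voter of $R$ lies in a patch of $S'$ that meets $N[S]$ and contains at most $t$ voters of $R$. Then $|R|\le2\Gamma\sqrt t$.
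\end{claim}

\begin{proof}
Let $K_1,\dots,K_q$ be such patches covering $R$. Each $S\cup K_i$ is an electorate whose neighbourhood lies in the set of Claim~\ref{cl:sep}(i). Hence $S$, followed by any selection of the sets $S\cup K_i$, is a plan of cost at most $21B\log n$.

For $y\ge0$, define
\[
g(y)=\max_{I\subseteq\{1,\dots,q\}}\Bigl(\Bigl|R\cap\bigcup_{i\in I}K_i\Bigr|-y|I|\Bigr).
\]
Then $g(0)=|R|$ and $g(t)=0$. Let $y>0$ and let $I$ attain the maximum. Dropping an index does not improve $I$, so each $K_i$ with $i\in I$ contains at least $y$ voters of $R$ that lie in no other selected patch. These voters are outside $S$. The corresponding plan therefore has $|I|$ districts of size at least $y$, and so $|I|\le\Gamma/\sqrt y$.

The function $g$ is continuous and piecewise linear, with slope $-|I|$ wherever it is differentiable. Thus $|R|=g(0)-g(t)\le\int_0^t\Gamma y^{-1/2}\,dy=2\Gamma\sqrt t$.
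\end{proof}

Call a set $R$ \emph{light in $S'$} if $|K_{S'}(v)\cap R|\le2\mu$ for all $v\in S'$.

\begin{claim}\label{cl:cluster}
Let $S'\in\cF$ and $M\subseteq S'$. There are disjoint subsets of $M$, called the \emph{clusters} of $(S',M)$, with the following properties. Each has at least $\mu$ voters, and together they miss fewer than $\mu$ voters of $M$. For every $S\in\cF$ and every $R\subseteq M\setminus S$ that is light in $S'$, at most $6\Gamma\sqrt\mu$ voters of $R$ lie in clusters that meet $S$.
\end{claim}

\begin{proof}
If $|M|<\mu$, take no clusters. Otherwise, for each $v\in M$, order $S'$ as $v=v_1,v_2,\dots$ so that every initial segment is connected. Let $Q(v)=\bigcup_{i\le j}K_{S'}(v_i)$, where $j$ is least such that this union contains at least $\mu$ voters of $M$. Then $Q(v)$ is a patch containing $v$. If $R\subseteq M$ is light in $S'$, the minimality of $j$ gives $|Q(v)\cap R|\le3\mu$.

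Choose a maximal $T\subseteq M$ such that the sets $Q(t)$, $t\in T$, are pairwise disjoint. Assign each $v\in M$ to some $t\in T$ with $Q(v)\cap Q(t)\ne\emptyset$, taking the $t$ with $v\in Q(t)$ if there is one. The voters assigned to $t$ form a cluster. It contains $Q(t)\cap M$, so it has at least $\mu$ voters.

Suppose that $v\in R$ and $u\in S$ both lie in the cluster of $t$. Then $Q(v)\cup Q(t)\cup Q(u)$ is a patch that contains $v$, meets $S$, and has at most $9\mu$ voters of $R$. Apply Claim~\ref{cl:patch} to the set of all such $v$.
\end{proof}

We fix one choice of clusters for each pair $(S',M)$.

\subsection*{The code}

The code of $S\in\cF$ consists of four lists.

\begin{description}
\item[List 1.] Record the large cells $A$ with $|A\cap(S\triangle F_0)|\ge|A|/2$. There are at most $2s/\mu$ of them.

\item[List 2.] Let $\cA(S)$ be the set of small cells $A\subseteq F_0$ that do not meet $N[S]$. These cells satisfy $N[A]\cap S=\emptyset$, and their total size is at most $s$. Call $z\in Z$ \emph{heavy for $S$} if the cells of $\cA(S)$ adjacent to $z$ have total size at least $\mu$. Record at most $\lceil(s/\mu)\ln(2n)\rceil$ cells of $\cA(S)$ so that every heavy vertex is adjacent to a recorded cell.

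Such a choice exists. The cell of a uniformly random voter of $\bigcup\cA(S)$ is adjacent to a given heavy vertex with probability at least $\mu/s$. So that many independent draws miss it with probability at most $1/(2n)$.
\end{description}

For each value taken by List 2, fix one member of $\cF$ that has this list. Let $F_1$ be the member fixed for the list of $S$. It avoids $N[A]$ for every recorded cell $A$. Hence
\begin{equation}\label{eq:noheavy}
F_1\text{ contains no vertex that is heavy for }S.
\end{equation}
Put $M=F_0\cap F_1\cap L$. Both $F_1$ and $M$ depend only on List 2.

\begin{description}
\item[List 3.] Record the clusters of $(F_1,M)$ that are disjoint from $S$. They lie in $F_0\setminus S$, so there are at most $s/\mu$ of them.

\item[List 4.] Let $R(S)=(S\cap L)\setminus M$. This set lies in $(S\setminus F_0)\cup(S\setminus F_1)$, so it has at most $2s$ voters. Start with $R^*=R(S)$. While some $v\in S$ has $|K_S(v)\cap R^*|\ge\mu$, record $v$ and remove $K_S(v)$ from $R^*$. The final set, denoted by $R^*(S)$, is light in $S$. Record also one voter from each cluster of $(S,R^*(S))$. In all, at most $4s/\mu$ voters are recorded, and they belong to $S$.
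\end{description}

The lists have $O((s/\mu)\log n)$ entries in total. Given the earlier lists, each entry has at most $n$ possible values. Since $s/\mu=10^4\Gamma^2/s$, the number of codes is $\exp(O(\Gamma^2\log^2n/s))$.

\subsection*{Correctness of the code}

Let $S,S'\in\cF$ have the same code. We show that $|S\triangle S'|\le s/2$.

\paragraph{Voters outside $L$.} Each large cell lies inside or outside $F_0$. By List 1, either $S$ and $S'$ both contain at least half of it, or they both miss at least half of it. Claim~\ref{cl:sep}(ii), applied to $S$ and to $S'$, gives $|(S\triangle S')\setminus L|\le s/8$.

\paragraph{Voters of $S'\setminus S$ in $M$.} Let $R_a$ be the set of voters of $M\setminus S$ that lie in a cell meeting $N[S]$. Such a cell is small and is a patch of $F_0$. Claim~\ref{cl:patch}, applied to $S$ and $F_0$, gives $|R_a|\le2\Gamma\sqrt\mu$.

Let $R_b=(M\setminus S)\setminus R_a$. Each of its voters lies in $Z$ or in a cell of $\cA(S)$. We check that $R_b$ is light in $F_1$. For $v\in F_1\setminus Z$, the patch $K_{F_1}(v)$ lies in one cell, so it has fewer than $\mu$ voters of $L$. For $v\in F_1\cap Z$, the set $K_{F_1}(v)\cap R_b$ lies in the union of $\{v\}$ and the cells of $\cA(S)$ adjacent to $v$. By~\eqref{eq:noheavy}, it has fewer than $1+\mu\le2\mu$ voters.

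By List 3, every cluster of $(F_1,M)$ that meets $S'$ also meets $S$. So Claim~\ref{cl:cluster} gives $|R_b\cap S'|\le6\Gamma\sqrt\mu+\mu$. Altogether,
\[
|(S'\setminus S)\cap M|\le8\Gamma\sqrt\mu+\mu.
\]

\paragraph{Voters of $S'\setminus S$ in $L\setminus M$.} These voters form the set $R(S')\setminus S$. Every voter in List 4 of $S'$ belongs to $S$, because the two lists are equal.

First let $u\in R(S')\setminus R^*(S')$ with $u\notin S$. Then $u\in K_{S'}(v)$ for a recorded voter $v\in S$. Since $u\ne v$, we have $u\notin Z$, and the patch $K_{S'}(u)$ contains a neighbour of $v$. This patch meets $N[S]$ and has fewer than $\mu$ voters of $L$. By Claim~\ref{cl:patch}, there are at most $2\Gamma\sqrt\mu$ such voters $u$.

Next, $R^*(S')\setminus S$ is light in $S'$, and every cluster of $(S',R^*(S'))$ meets $S$. Claim~\ref{cl:cluster} gives $|R^*(S')\setminus S|\le6\Gamma\sqrt\mu+\mu$. Altogether,
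\[
|R(S')\setminus S|\le8\Gamma\sqrt\mu+\mu.
\]

By~\eqref{eq:mu}, the last two cases give $|(S'\setminus S)\cap L|\le16\Gamma\sqrt\mu+2\mu<3s/16$. The same holds with $S$ and $S'$ exchanged. Hence $|S\triangle S'|\le s/8+3s/8=s/2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, let $S$ be the electorate selected by the district attack of an optimal plan of cost at most $B$. It contains $P_i$ if $\xi(P_i)>0$, and is disjoint from $P_i$ otherwise. The set $S\setminus\bigcup_iP_i$ is determined by the votes inside the districts, so its own votes have conditional mean zero. By~\eqref{eq:khin},
\[
\Ex[\xi(S)-\xi(V)]=\sum_i\Ex\max\{\xi(P_i),0\}\ge\Gamma(B)/4.
\]

For the upper bound, let $S\in\cS(B)$. The plan $(S,V)$ has cost at most $B$, so $|V\setminus S|\le\Gamma^2$. If $\Gamma=0$, then $\Sw(B)=0$. Otherwise put $s_j=2\Gamma^2/2^j$, and let $J\ge0$ be least with $s_J<100\Gamma$. Since $\Gamma\le n$, we have $J\le\log n$.

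The family $\cS(B)$ has diameter at most $s_0$. Repeated use of Lemma~\ref{lem:halve} gives successively finer partitions $\cP_0=\{\cS(B)\},\cP_1,\dots,\cP_J$. The classes of $\cP_j$ have diameter at most $s_j$, and
\[
\ln|\cP_j|\le\sum_{i<j}O(\Gamma^2\log^2n/s_i)=O(2^j\log^2n).
\]
Choose a representative in each class, taking $V$ for the class of $\cP_0$. Let $S^{(j)}$ represent the class of $S$ in $\cP_j$. This class determines both $S^{(j)}$ and $S^{(j-1)}$, and these sets differ in at most $s_{j-1}$ voters. By~\eqref{eq:max},
\[
\Ex\max_S\bigl(\xi(S^{(j)})-\xi(S^{(j-1)})\bigr)\le\sqrt{2s_{j-1}\ln|\cP_j|}=O(\Gamma\log n).
\]
Finally, $|\xi(S)-\xi(S^{(J)})|\le s_J<100\Gamma$. Summing over $j$ gives $\Sw(B)=O(\Gamma\log^2n)$.
\end{proof}

\section{The threshold for changing the winner}

In this section we derive Theorem~\ref{thm:threshold}. We compare the controller's gain with the natural fluctuation of the poll, which has order $\sqrt n$.

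\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Take an optimal plan, and let $S$ be the electorate selected by its district attack. Let $\zeta_v$ be the indicator that $v$ votes for $c$, minus $1/m$. Its variance is at least $1/(2m)$. The attack keeps $P_i$ exactly when $\zeta(P_i)>0$.

The leads of $c$ in $P_i$ over its $m-1$ rivals sum to $m\zeta(P_i)$. Fix a rival $d$. By symmetry among the rivals and~\eqref{eq:khin},
\[
\Ex\,\xi(S\cap P_i)=\frac{m}{m-1}\,\Ex\max\{\zeta(P_i),0\}\ge\frac{\sqrt{|P_i|}}{8m}.
\]
The variables $\xi(S\cap P_i)$ are independent and have variances at most $|P_i|$. Given the votes in the districts, the rest of $\xi(S)$ has mean zero and variance at most $n-\sum_i|P_i|$. So $\xi(S)$ has mean at least $K\sqrt n/(8m)$ and variance at most $n$. Chebyshev's inequality gives $\Pr[\xi(S)\le0]\le64m^2/K^2$. Take a union bound over $d$.

(b) Fix an ordered pair of candidates. Theorem~\ref{thm:main} gives $\Sw(B)\le C\delta^2\sqrt n$. By Markov's inequality, with probability at least $1-C\delta$ no electorate in $\cS(B)$ raises the lead of the first over the second by $\delta\sqrt n$ or more. By the Berry--Esseen theorem, $|\xi(V)|>\delta\sqrt n$ with probability $1-O_m(\delta+n^{-1/2})$. If these events hold for all pairs, then the full poll has a unique winner, who wins uniquely in every $S\in\cS(B)$.
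\end{proof}

The proof of (b) uses only the bound on $\Sw(B)$. It therefore also gives the consequence stated after Theorem~\ref{thm:degree}.

\section{Results for networks of bounded degree}

In this section we prove Theorems~\ref{thm:degree} and~\ref{thm:tight}. For the upper bound, we route every vote to the initiator along a fixed flow. The lead in any silenced set then equals the net flow across its boundary. We choose the flows so that the random load on every edge has small variance. We write $\partial D$ for the set of edges with exactly one end in $D$.

\begin{lemma}\label{lem:flow}
Let the edges have capacities $\kappa_e>0$ such that $\kappa(\partial D)\ge\sqrt{|D|}$ for all $D\subseteq V\setminus\{x\}$. Then there are unit flows $\theta^v$ from $v$ to $x$, one for each $v\ne x$, such that $\sum_v(\theta^v_e/\kappa_e)^2=O(\log n)$ for every edge $e$.
\end{lemma}

\begin{proof}
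Write $\ell_e(\theta)=\sum_v(\theta^v_e/\kappa_e)^2$. We first show that for all weights $w_e>0$ with sum $1$, some system of flows satisfies
\begin{equation}\label{eq:avg}
\sum_ew_e\ell_e(\theta)\le44(1+\ln n).
\end{equation}
Give the edge $e$ resistance $w_e/\kappa_e^2$. View vectors indexed by $V\setminus\{x\}$ as functions that vanish at $x$. Let $\Lambda$ be the positive definite matrix of the quadratic form
\[
\cE(f)=\sum_{e=uv}\frac{\kappa_e^2}{w_e}\,(f(u)-f(v))^2.
\]
The unit electrical flow from $v$ to $x$ has energy $(\Lambda^{-1})_{vv}$. For these flows, the left side of~\eqref{eq:avg} is $\tr\Lambda^{-1}$.

Let $w(u)=\sum_{e\ni u}w_e$. For $g\ge0$ with $g(x)=0$, the triangle inequality over level sets, the hypothesis and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sob}
\|g\|_2\le\int_0^\infty\!\sqrt{|\{g>y\}|}\,dy\le\sum_{e=uv}\kappa_e|g(u)-g(v)|\le\sqrt{w(\{g>0\})\,\cE(g)}.
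\end{equation}

For $t>0$, the matrix $\exp(-t\Lambda)$ is symmetric and nonnegative, with row sums at most $1$. Let $f_v$ be its $v$-th column, and put
\[
a_v=\|f_v\|_2^2,\qquad b_v=\sum_uw(u)f_v(u),\qquad g_v=\max\{f_v-a_v/4,\,0\}.
\]
Then $\sum_vb_v\le2$. Pointwise $f_v^2\le g_v^2+a_vf_v/2$, so $\|g_v\|_2^2\ge a_v/2$. Also $w(\{g_v>0\})\le4b_v/a_v$ and $\cE(g_v)\le\cE(f_v)$. Applying~\eqref{eq:sob} to $g_v$ gives $a_v^2\le8b_v\cE(f_v)$.

Let $h(t)=\sum_va_v=\tr\exp(-2t\Lambda)$. Then $\sum_v\cE(f_v)=-h'(t)/2$. By Cauchy--Schwarz,
\[
h(t)^2\le8\Bigl(\sum_vb_v\Bigr)\Bigl(\sum_v\cE(f_v)\Bigr)\le-8h'(t).
\]
So $(1/h)'\ge1/8$, and $h(t)\le8/t$. If $\lambda_i$ is the $i$-th smallest eigenvalue of $\Lambda$, then $i\exp(-1)\le h(1/(2\lambda_i))\le16\lambda_i$. Hence $\lambda_i\ge i/44$, which proves~\eqref{eq:avg}.

Now put $K=89(1+\ln n)$, and suppose that no $\theta$ has $\ell_e(\theta)<K$ for all $e$. The set of vectors that dominate some $(\ell_e(\theta))_e$ is convex. Separate it from the open convex set $\{y:y_e<K\text{ for all }e\}$. This gives weights $w_e\ge0$ with sum $1$ such that $\sum_ew_e\ell_e(\theta)\ge K$ for all $\theta$. Averaging $w$ with the uniform weights gives positive weights for which the sum is always at least $K/2$. This contradicts~\eqref{eq:avg}.
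\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
If $W$ attains $\rho$, then the plan $(H_W,V)$ has cost at most $\pi(W)$ and value $\rho\,\pi(W)$. The lower bound follows from Theorem~\ref{thm:main}.

For the upper bound, treat $\pi(x)$ as infinite and set $\kappa_{uv}=\rho\min\{\pi(u),\pi(v)\}$. Given $D\subseteq V\setminus\{x\}$, let $W$ consist of a cheaper end of each edge of $\partial D$. Then $D\cap H_W=\emptyset$, so $\sqrt{|D|}\le\rho\,\pi(W)\le\kappa(\partial D)$. Thus Lemma~\ref{lem:flow} applies. Let $\Theta=\sum_{v\ne x}\xi_v\theta^v$. By~\eqref{eq:max},
\[
\Ex\max_e|\Theta_e|/\kappa_e=O(\log n).
\]

Let $S\in\cS(B)$ and $D=V\setminus S$. The net flow of $\Theta$ out of $D$ is $\xi(D)$. Every edge of $\partial D$ has an end in $N(S)$, so $\kappa(\partial D)\le\Delta\rho B$. Therefore
\[
|\xi(S)-\xi(V)|\le\Delta\rho B\max_e|\Theta_e|/\kappa_e
\]
for all $S\in\cS(B)$. Taking expectations completes the proof.
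\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We define graphs $G_j$, each with an \emph{entry} and an \emph{exit}. The graph $G_0$ is a single voter of price $1$, who plays both roles. To build $G_{j+1}$, take copies $A_1,A_1',A_2,A_2'$ of $G_j$, and a new entry and a new exit of price $n$. For $i=1,2$, form a \emph{branch} by joining the new entry to the entry of $A_i$, the exit of $A_i$ to the entry of $A_i'$, and the exit of $A_i'$ to the new exit. Then $G_j$ has $(5\cdot4^j-2)/3$ voters, which is between $4^j$ and $2\cdot4^j$. The network is $G_J$ with $x$ joined to its entry. Its maximum degree is $3$.

\paragraph{The bound on $\rho$.} We show by induction that, after deleting $k<2^j$ voters of price $1$ from $G_j$, the entry and the exit lie in one component, which misses at most $8k^2$ voters. This is clear for $j=0$.

Consider $k<2^{j+1}$ deletions in $G_{j+1}$. One branch has fewer than $2^j$ deletions, so it connects the entry to the exit. If $k\ge2^j$, the whole graph has at most $8k^2$ voters. If $k<2^j$, the induction hypothesis applies to all four copies, and their losses sum to at most $8k^2$.

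Any other deletion set in the network has price at least $2^J$, and silences at most $2\cdot4^J$ voters. Hence $\rho\le\sqrt8<3$.

\paragraph{The bound on the swing.} The only \emph{cut} of $G_0$ is its voter. A cut of $G_{j+1}$ is the union of a cut of $A_1$ or $A_1'$ and a cut of $A_2$ or $A_2'$. A cut of $G_j$ has price $2^j$. It divides the other voters into an entry side and an exit side, which are the two remaining components when $j\ge1$ and are empty when $j=0$.

Let $Y(G_j)$ be the maximum over cuts of $\xi(\text{entry side})-\xi(\text{exit side})$, and let $y_j$ be its mean. In $Y(G_{j+1})$, the new entry and exit contribute a term of mean zero. A branch $(A,A')$ contributes
\[
\max\{Y(A)-\xi(A'),\ \xi(A)+Y(A')\}.
\]
This has mean $y_j+\frac12\Ex|U-T|$, where $U=Y(A)-Y(A')$ and $T=\xi(A)+\xi(A')$.

The graph $G_j$ has an automorphism that exchanges the entry with the exit and maps cuts to cuts. Applying it and reversing all votes preserves $Y(G_j)$ and negates $\xi(G_j)$. So $(U,T)$ and $(U,-T)$ have the same distribution. By~\eqref{eq:khin},
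\[
\Ex|U-T|=\tfrac12\Ex\bigl(|U-T|+|U+T|\bigr)\ge\Ex|T|\ge2^j/2.
\]
Thus $y_{j+1}\ge2y_j+2^j/2$. Since $y_0=0$, we get $y_J\ge J2^J/4$.

Delete the cut that attains $Y(G_J)$. The poll reaches $x$ and the entry side, and
\[
\xi(\text{entry side})\ge\tfrac12\bigl(Y(G_J)+\xi(G_J)-2^J\bigr).
\]
Hence $\Sw(2^J)\ge(J/4-1)2^J/2\ge J2^J/16$.
\end{proof}

\section{Hardness of finding a plan}\label{sec:hard}

In this section we prove Theorem~\ref{thm:hard}. We use the following theorem of Manurangsi~\cite{Man}. There is a constant $\gamma>0$ such that, under the Exponential Time Hypothesis, no polynomial-time algorithm can distinguish the following two cases, given a graph $Q$ on $q$ vertices and an integer $k\le q$.
\begin{itemize}
\item The graph $Q$ has a clique on $k$ vertices.
\item Every $k$ vertices of $Q$ span at most $\delta\binom k2$ edges, where $\delta=q^{-1/(\log\log q)^\gamma}$.
\end{itemize}
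We may assume $k\ge\delta^{-1/2}$, since otherwise the second case forces $Q$ to have no edges.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We show that an algorithm as in the theorem would distinguish the two cases.

\subsection*{The reduction}

Create a \emph{hub} for each vertex of $Q$, and join all hubs to $x$. For each edge of $Q$, create a \emph{follower} adjacent to its two hubs. All prices are $1$, and $B=k$. Put $\lambda=\log^an$.

\subsection*{Correctness of the reduction}

Suppose that $K$ is a clique on $k$ vertices, and choose $K'\subseteq K$ of size $\lfloor k/2\rfloor$. Consider the plan with $S_0=H_K$ and $S_i=H_{K\setminus\{i\}}$ for $i\in K'$. Its cost is at most $k$. The district of $i$ contains the followers of all edges from $i$ to $K\setminus K'$. So $\Gamma(k)\ge\lfloor k/2\rfloor\sqrt{k/2}$, and the algorithm returns a plan of value $\Omega(k^{3/2}/\lambda)$.

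In the second case, averaging over $k$-subsets shows that any set of at most $\lambda k$ vertices spans at most $\delta\lambda^2k^2$ edges. So deleting at most $\lambda k$ voters silences at most $\lambda k+\delta\lambda^2k^2$ voters. There are at most $(n+1)^{\lambda k}$ such deletion sets. By the lower bound of Theorem~\ref{thm:main} and~\eqref{eq:max}, with $m=2$,
\[
\Gamma(\lambda k)\le4\,\Sw(\lambda k)\le4k^{3/2}\sqrt{2(\lambda^2/k+\delta\lambda^3)\ln(n+1)}.
\]
Both $k$ and $1/\delta$ grow faster than every power of $\log n$. Hence $\Gamma(\lambda k)=o(k^{3/2}/\lambda)$, and the value of the returned plan distinguishes the two cases.
\end{proof}

\section{Conclusion and Open Questions}

We have characterized, up to logarithmic factors in the budget and the gain, how far a poll with independent uniform votes can be swung on any undirected network. Up to the same factors, a controller who has analysed the network once needs only one bit about each district. That analysis is intractable in general under the Exponential Time Hypothesis. When the degrees are bounded, an isoperimetric constant limits every attack.

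Several questions remain. We do not know the best powers of $\log n$ in Theorem~\ref{thm:main}, or whether a constant enlargement of the budget suffices. Our hardness proof needs hubs, so near-optimal plans may be computable in polynomial time when the degrees are bounded. Claim~\ref{cl:sep} relies on friendship being symmetric, and directed networks will need another argument. Finally, it would be useful to treat communities with known, different political leanings, where the controller can exploit bias as well as chance.

\end{document}
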